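\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\nR}{\nu_{\rm R}}
\newcommand{\pf}{\noindent{\bf Proof:} }

\begin{document}

\title{The price of real poles in SISO strong stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Real to Integers (RTI) method of Faruqi and Chatterjee builds a stable stabilizing controller from an interpolant whose poles and zeros are all real. We ask by what factor this restriction can raise the least achievable order. We call that factor the {\em price}, ignoring additive terms that stay bounded at fixed plant order. Our plants are strictly proper, of any relative degree, and have no finite imaginary zeros except possibly at the origin. For each set of right half plane zeros, we identify the price exactly as the value of a finite-dimensional extremal problem. When these zeros are real and $q\ge2$ of them are positive, an elementary product gives the price to within absolute constant factors, and the worst case is $(1+O(1/q))\,\frac12(1+\sqrt2)^{q-1}$. For complex zeros in a sector we find the sharp exponential base. In contrast, for real right half plane zeros and odd $q\ge3$, making only the poles of the interpolant real, or only its zeros, has worst-case price exactly $(q+1)/2$. As an illustration, consider tenth order plants with real zeros that a constant gain stabilizes. To make all controller poles and closed-loop poles real and negative, the worst of them needs a controller of order between 2880 and 2900.\\

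\noindent\textbf{Keywords}: SISO, strong stabilization, controller order, real poles, Chebyshev polynomials
\end{abstract}

\section{Introduction}

A linear single-input single-output (SISO) plant is strongly stabilized when the controller that stabilizes it is itself stable. A designer may want more than stability from the two sets of poles involved. A controller with real poles can be assembled from first order sections, and a closed loop with real poles has no oscillatory modes. This paper is about what these requirements cost in controller order.

Youla {\em et al.} \cite{YBL} showed that strong stabilization is possible exactly when the plant has the parity interlacing property. Smith and Sondergeld \cite{SS} showed that the order needed cannot be bounded in terms of the plant order. Dorato {\em et al.} \cite{DPL} gave a general interpolation algorithm. G\"unde\c{s} and \"Ozbay \cite{GO,OG} have given low order designs for plants with restricted zeros. Recently, Faruqi and Chatterjee \cite{FC} proposed the RTI method, for relative degree at most two. Its interpolant is
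\begin{equation}\label{rti}
U(s)=\prod_j\left(\frac{s+a_{2j-1}}{s+a_{2j}}\right)^{m_j},\qquad a_j>0.
\end{equation}
The powers are first computed as real numbers, and are then made small and integral by adjusting the $a$'s. The resulting degrees can be high, and \cite{FC} gives no bound on them. Since (\ref{rti}) has only real poles and zeros, it is natural to ask how much of the degree is forced by the plant, and how much by the form (\ref{rti}).

We know of no earlier upper or lower bound for this loss. Two related lines of work concern other problems. Taghavian \cite{Ta} studies how plant zeros determine the controller order needed for monotonic tracking. Ran-Milo {\em et al.} \cite{RM} prove exponential separations between real and complex diagonal state space models that approximate a given response.

Here we answer the question for strictly proper plants with no finite nonzero zeros on the imaginary axis. Theorem \ref{exact} gives the exact price of each set of right half plane zeros. Theorem \ref{explicit} bounds it by an explicit product, from both sides when the zeros are real. Theorems \ref{worst} and \ref{sector} give the sharp exponential growth for real zeros and for zeros in a sector. Theorem \ref{oneside} shows that, for real zeros, the growth is only linear if just one of the two sets of poles must be real. Theorem \ref{gain} finds the worst-case order, to within $2n$, for plants of even order $n$ that have real zeros and are stabilized by a constant gain.

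We use several classical tools: Markov's moment problem \cite{KN}, Chebyshev--Markov rational functions \cite{BE}, the Bernstein--Walsh argument \cite{Wa}, and an inequality of Erd\H{o}s \cite{Er}. The main new analytical step is Theorem \ref{worst}. It carries the bound that Erd\H{o}s's inequality gives on the unit disk over to sums of logarithms, with no loss in the constant.

\section{Motivation for our question}

Let $T_j$ be the Chebyshev polynomial of degree $j$, and put
$$L_j=|T_j(i)|=\frac{(1+\sqrt2)^j+(1-\sqrt2)^j}{2},\qquad \chi(t)=\frac{1-t}{1+t}.$$
The numbers $L_0,L_1,\dots$ are $1,1,3,7,17,41,99,239,577,\dots$. The map $\chi$ takes $(0,\infty)$ onto $(-1,1)$, and $\re t>0$ onto the unit disk.

\begin{ex}\label{ex1}{\em Let $n\ge2$ be even, let $0<\epsilon<2$, and consider
$$P(s)=\frac{(s-1)^{n-1}}{\Delta_0(s)-(s-1)^{n-1}},\qquad \Delta_0(s)=(s^2+\epsilon s+1)^{n/2}.$$
The controller $C=1$ gives the stable closed-loop polynomial $\Delta_0$.

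Suppose another proper controller, of order $k$, has denominator $C_0=\prod_{j=1}^k(s+b_j)$ and gives the closed-loop polynomial $\Delta=\prod_{j=1}^{n+k}(s+a_j)$, with all $a_j,b_j>0$. Then $\Delta/C_0-\Delta_0$ vanishes to order $n-1$ at $s=1$. Write $s^2+\epsilon s+1=(s+w)(s+\bar w)$. Comparing logarithmic derivatives at $1$ gives
\begin{equation}\label{mot}
\sum_j h(a_j)-\sum_j h(b_j)=n\re h(w)
\end{equation}
for $h(t)=(1+t)^{-l}$, $1\le l\le n-2$. Counting terms gives it for $l=0$. Hence (\ref{mot}) holds for $h=T_{n-2}(\chi)$, and for this $h$ its left side has modulus at most $n+2k$. As $\epsilon\to0$, we have $w\to\pm i$ and $|\re h(w)|\to L_{n-2}$. Since $k$ is an integer, for small $\epsilon$ we obtain
\begin{equation}\label{low}
k\ge\frac n2\,(L_{n-2}-1).
\end{equation}
For $n=10$, this says $k\ge2880$.}\end{ex}

The obstruction is a function that is small on the positive axis and large elsewhere in the right half plane. We will show that such functions account for the whole price, and then find how large they can be.

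\section{Background theory}

Throughout, $P=p/d$ is a nonzero, strictly proper, strongly stabilizable plant. The real polynomials $p$ and $d$ are coprime, and $d$ is monic of degree $n$. The relative degree is $\rho\ge1$. ``RHP'' means the closed right half plane together with infinity, and zeros are always counted with multiplicity. We write $\mu\le n$ for the number of RHP zeros of $P$. We write $Z$ for the multiset of those that are finite and nonzero, and $q$ for its size.

Choose a real monic Hurwitz polynomial $c$ of degree $n$, and put $N=p/c$ and $D=d/c$. The factorizations used in \cite{FC} for strictly proper plants are of this kind. A {\em unit} is a real rational function with no RHP poles or zeros. A unit $U$ is {\em admissible} if $U-D$ vanishes at the $\mu$ RHP zeros of $P$. The stable stabilizing controllers are exactly the functions $C=(U-D)/N$ with $U$ admissible \cite{Vi}.

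\begin{rem}\label{order}{\em If $C$ has order $k$, denominator $C_0$ and closed-loop polynomial $\Delta$, then $U=\Delta/(cC_0)$. Conversely, let $U=u/v$ be admissible, and let $p_-$ be the factor of $p$ containing its $n-\mu$ left half plane zeros. Then $C$ can be written with denominator $vp_-$, and the corresponding closed-loop polynomial is $ucp_-$. Thus
$$\deg U-n\le k\le\deg U+n-\mu.$$
Apart from roots of $c$ and $p_-$, the poles of $U$ are the controller poles and its zeros are the closed-loop poles.}\end{rem}

\begin{dfn}{\em An {\em RTI product} is a function (\ref{rti}) with integer powers and any number of factors. Let $\nu$ be the least degree of an admissible unit, and $\nR$ the least degree of an admissible RTI product. The {\em price} of a class of plants is the infimum of all $\lambda\ge0$ such that, for every $n$, the quantity $\nR-\lambda\nu$ is bounded above on the plants of order $n$ in the class.}\end{dfn}

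By Remark \ref{order}, using controller orders would give the same price. Our results on the price hold however $c$ is chosen for each plant.

For a function on $(0,\infty)$, put $\|h\|=\sup_{t>0}|h(t)|$, which may be infinite. For a linear functional on a space of such functions, put $\|\Lambda\|=\sup\{\Lambda(h):\|h\|\le1\}$. The next two lemmas are classical (see \cite{KN}). We prove them in the forms needed.

\begin{lem}\label{dual}
Let $\Lambda$ be a linear functional on a $\mu$-dimensional space of real functions on $(0,\infty)$, and let $\epsilon>0$. Then $\Lambda(h)=\sum m_jh(a_j)$ for some set of at most $\mu$ points $a_j>0$ and real numbers $m_j$ with $\sum|m_j|\le\|\Lambda\|+\epsilon$.
\end{lem}

\pf Point evaluations span the dual space. So the infimum of $\sum|m_j|$ over all finite representations is a seminorm on that space. By the Hahn--Banach theorem, some $h$, viewed as a functional on the dual, is dominated by this seminorm and equals it at $\Lambda$. Domination gives $\|h\|\le1$, so the infimum is at most $\|\Lambda\|$.

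If more than $\mu$ points are used, their evaluations satisfy a linear relation. Add $\tau$ times that relation to the representation. Then $\sum|m_j|$ is convex and piecewise linear in $\tau$, and attains its minimum where some $m_j$ vanishes. Repeat as needed. $\blacksquare$

\begin{lem}[Markov]\label{markov}
Let $Q$ be positive and continuous on a compact interval $I$, and let $\eta:I\to[0,1]$ be measurable. There is a union $E\subset I$ of at most $\mu/2$ intervals such that $\int_I\eta g/Q=\int_Eg/Q$ for all polynomials $g$ of degree at most $\mu-2$.
\end{lem}

\pf The vectors $\left(\int_I\theta(t)t^l/Q(t)\,dt\right)_{l=0}^{\mu-1}$, with $0\le\theta\le1$, form a compact convex set. Start at the vector of $\eta$, and lower the last coordinate as far as the set allows. Separate the set from the rest of this downward ray. This gives a nonzero polynomial $f$, of degree at most $\mu-1$ and with nonpositive coefficient of $t^{\mu-1}$, such that the point reached maximizes $\int_I\theta f/Q$. That point therefore comes from the indicator of $E=\{t\in I:f(t)>0\}$.

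If $E$ has $r\ge1$ components, then $f$ has at least $2r-2$ zeros between them. If $\deg f=\mu-1$, it has another zero to their right. In either case $2r\le\mu$. $\blacksquare$

\medskip
We also use two known inequalities. The Landau--Hadamard inequality says that $(\sup|H'|)^2\le2\sup|H|\sup|H''|$ for a real $C^2$ function on the real line with $H$ and $H''$ bounded. Erd\H{o}s \cite{Er} proved that a real polynomial $f$ of degree at most $j$, with $|f|\le1$ on $[-1,1]$, satisfies $|f(x)|\le|T_j(x)|$ for all complex $|x|\ge1$. The moduli of the coefficients of $T_j$ sum to $L_j$. So, by the maximum principle,
\begin{equation}\label{erdos}
|f(x)|\le L_j\qquad\mbox{for }|x|\le1.
\end{equation}

\section{New theory}

\subsection{Test functions}

Let $Q(t)=\prod(t+z)$, taken over the finite RHP zeros of $P$. It is positive for $t>0$. Let $\GG$ consist of the functions $h$, analytic for $\re t>0$ and real for $t>0$, such that $h'=g/Q$ for a polynomial $g$ of degree at most $\mu-2$. This real space has dimension $\mu$. By partial fractions, its complexification has the basis
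\begin{equation}\label{basis}
t^l\ \ (0\le l<\rho),\qquad \ln(t+z),\qquad (t+z)^{-l}\ \ (1\le l<\mu_z).
\end{equation}
Here $z$ runs over the distinct finite RHP zeros, $\mu_z$ is the multiplicity, and logarithms are principal.

A member of $\GG$ is bounded on $(0,\infty)$ exactly when $h'$ has no pole at $0$ and is $O(t^{-2})$ at infinity. So the bounded members form the space
$$\HH_Z=\Big\{h:\ h\mbox{ is real for }t>0,\quad h'(t)=\frac{g(t)}{\prod_{z\in Z}(t+z)},\quad \deg g\le q-2\Big\}.$$
For each distinct $z\in Z$ with $\im z>0$, let $\ell_z(h)$ be $4\pi$ times the imaginary part of the residue of $h'$ at $-z$. Let $\HH_Z^0$ be the common kernel of the $\ell_z$ in $\HH_Z$. It contains every rational member of $\HH_Z$, and it equals $\HH_Z$ when $Z$ is real.

To a unit $U=U(\infty)\prod_j(s+\alpha_j)/(s+\beta_j)$ we attach the real functional
$$\Lambda_U(h)=\sum_jh(\alpha_j)-\sum_jh(\beta_j),\qquad h\in\GG.$$

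\begin{lem}\label{data}
Let $U$ and $V$ be units.

(a) If $U(\infty)=V(\infty)$ and $\Lambda_U-\Lambda_V$ is an integer combination of the $\ell_z$, then $U-V$ vanishes at all $\mu$ RHP zeros of $P$.

(b) If $U-V$ vanishes on $Z$, then $\Lambda_U=\Lambda_V$ on $\HH_Z^0$.
\end{lem}

\pf Extend $\Lambda_U$ complex linearly to (\ref{basis}). Its value at $\ln(t+z)$ is a logarithm of $U(z)/U(\infty)$. Its values at $(t+z)^{-l}$ are, up to sign, the first $\mu_z-1$ Taylor coefficients of $U'/U$ at $z$. Its value at $t^l$, for $l\ge1$, is $(-1)^{l-1}l$ times the coefficient of $s^{-l}$ in $\ln(U(s)/U(\infty))$. The extension of $\ell_z$ takes the values $-2\pi i$ and $2\pi i$ at $\ln(t+z)$ and $\ln(t+\bar z)$, and vanishes on the rest of (\ref{basis}). This proves (a).

The logarithmic part of $h\in\HH_Z^0$ is $\sum c_z\ln(t+z)$, where $c_z=c_{\bar z}$ is real and $\sum c_z=0$. It contributes $\sum c_z\ln|U(z)|$ to $\Lambda_U(h)$. The other contributions involve only the Taylor coefficients above, at points of $Z$. This proves (b). $\blacksquare$

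\subsection{Integer powers with controlled degree}

\begin{lem}\label{round}
Let $\Lambda$ be a linear functional on $\GG$ with $\Lambda(1)=0$. There is an RTI product $V$ with $\Lambda_V=\Lambda$ and $\deg V\le\frac12\|\Lambda\|+\mu$.
\end{lem}

\pf Take $a_j$ and $m_j$ from Lemma \ref{dual}, and put $\xi(t)=\sum_{a_j>t}m_j$. Since $\sum m_j=0$, this step function vanishes outside a compact interval $I\subset(0,\infty)$, and $\Lambda(h)=\int\xi h'$. Apply Lemma \ref{markov} to $\eta=\xi-\lfloor\xi\rfloor$. The integer-valued step function $\tilde\xi=\lfloor\xi\rfloor+1_E$ then satisfies $\Lambda(h)=\int\tilde\xi h'$ on $\GG$.

Taking the floor enlarges each of at most $\mu$ jumps by less than one, and $1_E$ has variation at most $\mu$. So $\tilde\xi$ has variation at most $\|\Lambda\|+\epsilon+2\mu$. Let its jumps be $-\tilde m_j$, at the points $\tilde a_j$, and put $V=\prod(s+\tilde a_j)^{\tilde m_j}$. The powers sum to zero, so $V$ is an RTI product. Its degree is half the variation of $\tilde\xi$, and $\Lambda_V=\Lambda$. Since degrees are integers, a small enough $\epsilon$ gives the stated bound. $\blacksquare$

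\medskip
An RTI product $V$ satisfies $\Lambda_V(h)\le2\|h\|\deg V$. Hence Lemmas \ref{data} and \ref{round} give, for any admissible unit $U$,
\begin{equation}\label{sand}
\tfrac12\Lambda_U(h)\le\nR\le\tfrac12\|\Lambda_U\|+\mu\qquad(h\in\HH_Z^0,\ \|h\|\le1).
\end{equation}

\begin{rem}\label{small}{\em In particular, admissible RTI products exist for every relative degree. If $q\le1$, then $\HH_Z$ contains only constants, and $\nR\le\mu$. In Theorems \ref{exact}--\ref{oneside} we assume that $q\ge2$ and that $\re z>0$ for all $z\in Z$. Every $h\in\HH_Z$ then extends analytically to the whole RHP.}\end{rem}

\subsection{The exact price of a set of zeros}

With $w$ and $w'$ ranging over the RHP, define
\begin{align*}
K(Z)&=\sup\{\re h(w):\ h\in\HH_Z,\ \|h\|\le1\},\\
\kappa(Z)&=\sup\{\tfrac12\re\,(h(w)-h(w')):\ h\in\HH_Z^0,\ \|h\|\le1\}.
\end{align*}
Clearly $\kappa\le K$. For real $Z$ we also have
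\begin{equation}\label{kK}
\kappa(Z)\ge\tfrac12(K(Z)+1)\ge1.
\end{equation}
Indeed, rescaling a nonconstant $h$ to have range $[-1,1]$ on $[0,\infty]$ gives $\kappa\ge1$. If $\|h\|\le1$ and $\re h(w)>1$, replace $h$ by $1+\tau(h-1)$, with $\tau\ge1$ chosen to make its minimum on $[0,\infty]$ equal to $-1$. This does not decrease $\re h(w)$, and (\ref{kK}) follows.

\begin{thm}\label{exact}
Let $Z$ lie in the open right half plane. Every plant with this $Z$ satisfies
\begin{equation}\label{main}
\nR\le K(Z)\,\nu+\mu,
\end{equation}
and the price of the class of these plants is exactly $\kappa(Z)$.
\end{thm}

\pf Let $U$ be admissible of degree $\nu$. Then $\|\Lambda_U\|\le2K\nu$, and (\ref{sand}) gives (\ref{main}).

The restriction of $\Lambda_U$ to $\HH_Z^0$ has norm at most $2\kappa\nu$. By the Hahn--Banach theorem, there are real $x_z$ with $\|\Lambda_U+\sum x_z\ell_z\|\le2\kappa\nu$. Rounding the $x_z$ to integers raises this norm by at most $\sum\|\ell_z\|$, which depends only on $Z$. Lemmas \ref{round} and \ref{data}(a) now show that the price is at most $\kappa$.

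For the converse, take finite $w,w'$ with positive real parts, and an integer $M\ge1$. Put $n=q+1$, $p=\prod_{z\in Z}(s-z)$, and
\begin{equation}\label{test}
G_M(s)=(s+1)^n\left(\frac{(s+w)(s+\bar w)}{(s+w')(s+\bar w')}\right)^M.
\end{equation}
Hermite interpolation gives a real monic $d$ of degree $n$ that agrees with $G_M$ on $Z$. It is coprime to $p$. For the plant $p/d$ and any $c$, the unit $U=G_M/c$ is admissible. So $\nu\le2M+n$. For fixed $h\in\HH_Z^0$,
\begin{equation}\label{testval}
\Lambda_U(h)=2M\re\,(h(w)-h(w'))+O(1),
\end{equation}
uniformly in $M$ and $c$, because $h$ is bounded on the RHP. Choose $h,w,w'$ nearly extremal for $\kappa$, apply (\ref{sand}), and let $M\to\infty$. This shows that the price is at least $\kappa$. $\blacksquare$

\subsection{An explicit estimate of the price}

Using principal square roots, define
$$\Gamma(Z)=\max_{\omega>0}\ \prod_{z\in Z}\left|\frac{\sqrt z+\sqrt{i\omega}}{\sqrt z-\sqrt{i\omega}}\right|,
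\qquad \gamma(\zeta)=\frac{1+\sqrt{1+\zeta}}{\sqrt\zeta}.$$
Consider a zero of argument $\theta$. By the law of cosines, its factor exceeds one and is largest at $\omega=|z|$, where it equals $\cot(\pi/8-\theta/4)$. The product of these values for $\theta$ and $-\theta$ is $\gamma(\cos\theta)^2$. Therefore
\begin{equation}\label{Gam}
1+\sqrt2=\gamma(1)\le\Gamma(Z)\le\prod_{z\in Z}\gamma\left(\frac{\re z}{|z|}\right).
\end{equation}

The following consequence of Rolle's theorem will be used twice.

\begin{lem}\label{rolle}
Let $Z$ consist of $0<z_1\le\dots\le z_q$, and let $w$ be a finite nonreal point of the RHP. Suppose that $\re h(w)=\sum m_jh(a_j)$ for all $h\in\HH_Z$, with finitely many $a_j\in[0,\infty]$ and real $m_j$. Then
$$f(y)=\frac12\left(\frac1{y+w}+\frac1{y+\bar w}\right)-\sum_{a_j<\infty}\frac{m_j}{y+a_j}$$
vanishes on a multiset $y_1,\dots,y_{q-1}$ with $z_l\le y_l\le z_{l+1}$.
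\end{lem}

\pf Put $F(y)=\ln|y+w|-\sum_{a_j<\infty}m_j\ln(y+a_j)$ for $y>0$. Apply the hypothesis to $\ln((t+z)/(t+z_1))$ and to $(t+z)^{-l}$, for $z\in Z$ and $1\le l<\mu_z$. These functions vanish at infinity. It follows that $F-F(z_1)$ vanishes on $Z$. Now use Rolle's theorem and $F'=f$. $\blacksquare$

\begin{thm}\label{explicit}
If $Z$ lies in the open right half plane, every $h\in\HH_Z$ satisfies $|h|\le6\,\Gamma(Z)\|h\|$ on the RHP. Thus $\kappa(Z)\le K(Z)\le6\,\Gamma(Z)$. If $Z$ is also real, with $q\ge2$, then
$$\Gamma(Z)/125\le\kappa(Z)\le6\,\Gamma(Z).$$
\end{thm}

\pf {\em Upper bound.} Let $\|h\|\le1$. The function $g(t)=th'(t)$ is rational, with poles in $-Z$, and $A=\|g\|$ is finite. The product
$$g(-\sigma^2)\prod_{z\in Z}\frac{\sqrt z-\sigma}{\sqrt z+\sigma}$$
is bounded and analytic for $\re\sigma\ge0$. On the imaginary axis its modulus is at most $A$, since $Z$ is closed under conjugation. The maximum principle at $\sigma=\sqrt{\pm i\omega}$ gives $|g(\mp i\omega)|\le A\Gamma$.

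Put $H(v)=h(e^v)$ and $b=(2/\pi)\ln\Gamma$. Since $H'(v)=g(e^v)$, the three lines theorem gives
\begin{equation}\label{three}
|H'(v)|\le Ae^{b|\im v|},\qquad|\im v|\le\pi/2.
\end{equation}
Apply Cauchy's estimate on circles of radius $\ln(1+\sqrt2)/b$, which is at most $\pi/2$ by (\ref{Gam}). It gives $|H''|\le3bA$ on the real line. The Landau--Hadamard inequality now gives $A\le6b$. Integrating (\ref{three}) vertically, we find $|H|\le1+6(\Gamma-1)$ throughout the strip.

{\em Lower bound.} Let $Z$ be real. By scaling, suppose that the maximum defining $\Gamma$ occurs at $\omega=1$. By Lemma \ref{dual}, $\re h(i)=\sum m_jh(a_j)$ on $\HH_Z$, with $\sum|m_j|\le K+\epsilon$. Take $y_1,\dots,y_{q-1}$ from Lemma \ref{rolle}. By partial fractions, the same identity holds for every proper real rational function whose denominator divides $\prod(t+y_l)$.

For $J\subset\{1,\dots,q-1\}$, one such function is the Chebyshev--Markov function $h_J$, defined by
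$$h_J(-\sigma^2)=\frac12\left(\prod_{l\in J}\frac{\sqrt{y_l}+\sigma}{\sqrt{y_l}-\sigma}+\prod_{l\in J}\frac{\sqrt{y_l}-\sigma}{\sqrt{y_l}+\sigma}\right).$$
It has $\|h_J\|\le1$. For $y>0$ and $\sigma=\sqrt i$, write
$$\frac{\sqrt y+\sigma}{\sqrt y-\sigma}=\frac{y-1+i\sqrt{2y}}{y+1-\sqrt{2y}}=e^{\psi(y)+i\vartheta(y)}.$$
Direct calculation gives
\begin{equation}\label{psi}
\sinh\psi(y)=\sin\vartheta(y)=\sqrt{2y/(1+y^2)}.
\end{equation}
Let $\psi_J$ and $\vartheta_J$ be the sums of $\psi(y_l)$ and $\vartheta(y_l)$ over $J$. Then
\begin{equation}\label{KJ}
K+\epsilon\ge|\re h_J(i)|=\cosh\psi_J\,|\cos\vartheta_J|.
\end{equation}
It remains to choose $J$ so that neither factor is small.

The function $\psi$ increases to $\ln(1+\sqrt2)$ and then decreases. Interlacing therefore gives
$$\Psi:=\sum_l\psi(y_l)\ge\sum_l\min\{\psi(z_l),\psi(z_{l+1})\}\ge\ln\Gamma-\ln(1+\sqrt2).$$
If $\Psi\le\pi/2$, then $\Gamma<12$, and (\ref{kK}) suffices.

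Suppose $\Psi>\pi/2$. By (\ref{psi}), $\vartheta(y_l)\equiv\pm\delta_l$ modulo $\pi$, where $\psi(y_l)\le\delta_l\le\pi/2$. For one of the two signs, the $\delta_l$ sum to more than $\pi/4$. Some subset of these has its sum in $[\pi/4,\pi/2]$: take a single term of size at least $\pi/4$ if there is one, and otherwise add terms one at a time. Let $J$ be either the full index set or the complement of that subset. Both choices have $\psi_J\ge\Psi-\pi/2$, and at least one has $|\cos\vartheta_J|\ge\sin(\pi/8)$. By (\ref{KJ}),
$$K+\epsilon\ge\frac{e^{-\pi/2}\sin(\pi/8)}{2(1+\sqrt2)}\,\Gamma\ge\frac\Gamma{62}.$$
Let $\epsilon\to0$ and use (\ref{kK}). $\blacksquare$

\subsection{The worst case for real RHP zeros}

For real zeros we can find the leading constant as well. The idea is to let the zeros move. At a maximum, each free zero contributes an extra interpolation condition, much as each free node does in Gaussian quadrature. We will see that there is room for only one such condition.

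\begin{thm}\label{worst}
If $Z$ consists of $q\ge2$ positive numbers, then $K(Z)\le L_{q-1}$, and so
$$\nR\le L_{q-1}\,\nu+\mu.$$
The price of the class of all plants with such a $Z$ is $(1+O(1/q))\,\frac12(1+\sqrt2)^{q-1}$.
\end{thm}

\pf Fix a nonreal $w$ with $\re w>0$. By continuity, it is enough to bound $\re h(w)$ at such points. For $R>1$, let $\mathcal F_R$ be the union of the spaces $\HH_Z$ over all $Z\in[1/R,R]^q$. We maximize $\re h(w)$ over $h\in\mathcal F_R$ with $\|h\|\le1$.

Describe $h$ by $h(0)$, the numerator of $h'$, and $Z$. Then $\|h\|$ is continuous in all three, and is a norm in the first two for each $Z$. So the feasible parameters form a compact set, and a maximizer $h_R$ exists. The value $\re h_R(w)\ge1$ is nondecreasing in $R$.

{\em Step 1: $h_R'$ has at most one distinct pole in $(-R,-1/R)$.} We may suppose that $h=h_R$ is nonconstant. Write $h'$ in lowest terms, with pole multiset $-Z'$ of size $q'\le q$. Suppose $r$ distinct points of $Z'$ lie in $(1/R,R)$. Let $Z''$ be $Z'$ with one extra copy of each of them.

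Vary $h(0)$, the numerator of $h'$, and these $r$ points, moving all copies of a point together. This gives a family in $\mathcal F_R$ that is differentiable in the supremum norm on the RHP. The first two kinds of variation span $\HH_{Z'}$. Moving $z$ changes $h'$, to first order, by a nonzero multiple of $h'/(t+z)$, whose pole at $-z$ has order one higher than that of $h'$. Thus the first order variations span $\HH_{Z''}$, which has dimension $q'+r$.

It follows that $h$ also maximizes over the unit ball of $\HH_{Z''}$. For suppose $h_1$ in that ball had a larger value. Our family contains a curve $h+\tau(h_1-h)+o(\tau)$. For small $\tau>0$, its norm is at most $1+o(\tau)$, while its value increases to first order. Dividing by the norm contradicts maximality.

By the Hahn--Banach and Riesz theorems, the functional $g\mapsto\re g(w)$ on $\HH_{Z''}$ is represented by a signed measure on $[0,\infty]$ of total variation $\re h(w)$. This measure is supported where $|h|=1$. Its support thus lies among $0$, $\infty$ and the at most $q'-2$ zeros of $h'$, and contains at most $q'-1$ finite points.

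Apply Lemma \ref{rolle} to $Z''$. The resulting $f$ has at least $q'+r-1$ positive zeros. It has a pole at $-w$, so it is not identically zero. It has at most $q'+1$ poles, all simple, and vanishes at infinity. So it has at most $q'$ finite zeros. Hence $r\le1$.

{\em Step 2: let $R\to\infty$.} By Theorem \ref{explicit} and (\ref{Gam}), $|h_R|\le6(1+\sqrt2)^q$ on the RHP. So a subsequence converges locally uniformly in $\re t>0$ to a function $h_*$ with $\|h_*\|\le1$.

Normalize the denominator of $h_R'$ as $Q_R=\prod_{z\in Z'}(t+z)/(1+z)$. By Step 1, along a further subsequence $Q_R$ tends to a nonzero multiple of $t^a(t+z_*)^b$, for some $z_*>0$ and integers $a\ge0$ and $0\le b\le q$. The polynomials $Q_Rh_R'$ have bounded degree, so their limit is a polynomial. Thus $h_*'$ is rational, with denominator dividing $t^a(t+z_*)^b$.

Since $h_*$ is bounded on $(0,\infty)$, its derivative has no pole at $0$ and is $O(t^{-2})$ at infinity. Therefore $h_*$ is a real polynomial of degree at most $q-1$ in $\chi(t/z_*)$. By (\ref{erdos}),
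$$\sup_R\re h_R(w)=\re h_*(w)\le L_{q-1}.$$
This proves $K(Z)\le L_{q-1}$, and (\ref{main}) gives the degree bound.

{\em Step 3: sharpness.} Let $Z$ be $q$ copies of $1$, let $m=q-1\ge2$, and take $h=T_m(\chi)$. The point $x=\cos(\vartheta+i\psi)$ lies on the unit circle when $\sinh\psi=\sin\vartheta$. For $\vartheta=j\pi/m$, we have $T_m(x)=(-1)^j\cosh m\psi$. The choices $j=\lfloor m/2\rfloor$ and $j=\lfloor m/2\rfloor+1$ give opposite signs, and both have $\sin\vartheta\ge\cos(\pi/m)$. Hence
$$\kappa(Z)\ge\cosh\left(m\operatorname{arsinh}\left(\cos\frac\pi m\right)\right)=\left(1+O(1/m)\right)\tfrac12(1+\sqrt2)^m.$$
Theorem \ref{exact} completes the proof. $\blacksquare$

\subsection{Complex RHP zeros}

\begin{thm}\label{sector}
Let $0<\zeta\le1$ and $q\ge4$. Consider the plants for which $Z$ has $q$ points, all with $\re z\ge\zeta|z|$. They satisfy $\nR\le6\gamma(\zeta)^q\nu+\mu$, and the price of this class is at least $\gamma(\zeta)^{q-3}/4$.
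\end{thm}

\pf The upper bound follows from (\ref{main}), Theorem \ref{explicit} and (\ref{Gam}), since $\gamma$ is decreasing.

Put $r=\lfloor q/2\rfloor$. Let $Z$ consist of the roots of $(s^2-2\zeta s+1)^r$, together with $1$ if $q$ is odd. Take
\begin{equation}\label{Y}
h=T_{r-1}(Y),\qquad Y(t)=1-\frac{4(1+\zeta)t}{t^2+2\zeta t+1}.
\end{equation}
This $h$ is a rational member of $\HH_Z$, so it lies in $\HH_Z^0$. Since $Y$ maps $[0,\infty]$ onto $[-1,1]$, we have $\|h\|=1$, and $h$ has a positive zero. Also $Y(i)=-1-2/\zeta=-\cosh(2\ln\gamma)$, where $\gamma=\gamma(\zeta)$. Thus $h(i)$ is real, and
$$\kappa(Z)\ge\tfrac12|h(i)|\ge\tfrac14\gamma^{2r-2}\ge\tfrac14\gamma^{q-3}.$$
Now apply Theorem \ref{exact}. $\blacksquare$

\subsection{Making only one set of poles real}

Let $\nu_{\rm p}$ be the least degree of an admissible unit with only real poles, and $\nu_{\rm z}$ the least degree of one with only real zeros. By Remark \ref{order}, these concern the controller poles and the closed-loop poles respectively. Their prices are defined as for $\nR$.

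\begin{thm}\label{oneside}
If $Z$ consists of $q\ge2$ positive numbers, then
$$\max\{\nu_{\rm p},\nu_{\rm z}\}\le\frac{q+1}2\,\nu+\mu.$$
For $q\ge3$, both prices for the class of all such plants are at least $\lceil q/2\rceil$. For odd $q\ge3$, they therefore equal $(q+1)/2$.
\end{thm}

\pf Let $U$ be admissible of degree $\nu$. As in the classical construction \cite{YBL,Vi}, we multiply by units that equal one on $Z$. Here we choose them to cancel nonreal poles.

Put $B(s)=\prod_{z\in Z}(z-s)/(z+s)$. Let $s_0$ be a nonreal pole of $U$, and put $\tau=-1/B(s_0)$. Then $0<|\tau|<1$. If $\tau$ is real, let $S=\tau$. Otherwise, observe that $(a-s_0)/(a+s_0)$ moves from $-1$ to $1$ as $a$ goes from $0$ to $\infty$. It crosses the line $\mathbb R\tau$ at some $a>0$, and its modulus there exceeds one. So some $S(s)=b(a-s)/(a+s)$, with $-1<b<1$, has $S(s_0)=\tau$.

In both cases $|BS|<1$ on the RHP. Hence $1+BS$ is a unit. It has at most $q+1$ poles, all real, and it vanishes at $s_0$ and $\bar s_0$. Multiplying $U$ by it removes two nonreal poles and raises the degree by at most $q-1$. After at most $\nu/2$ such steps we reach a unit $U_1$ with real poles, with $\deg U_1\le(q+1)\nu/2$, and with $U_1-U$ vanishing on $Z$.

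The conditions at $0$ and $\infty$ must still be restored. Put $W=U/U_1$. Lemma \ref{data}(b), applied to $W$ and $1$, gives $\|\Lambda_W\|=0$. Lemma \ref{round} then gives an RTI product $V$ of degree at most $\mu$ with $\Lambda_V=\Lambda_W$. By Lemma \ref{data}(a), $W(\infty)VU_1$ is admissible. This bounds $\nu_{\rm p}$. For $\nu_{\rm z}$, apply the construction to $1/U$ and invert the result.

For the lower bound, let $Z$ be $q$ copies of $1$, put $r=\lfloor(q-1)/2\rfloor\ge1$, and take
$$h=\Phi(-\chi^2)\in\HH_Z,\qquad\Phi(x)=1+2\sum_{j=1}^r\left(1-\frac j{r+1}\right)x^j.$$
On the unit circle, $\re\Phi$ is the Fej\'er kernel. So $\re h$ has minimum $0$ and maximum $r+1$ on the RHP. For $-1\le x\le0$, the terms of the sum alternate in sign and decrease in size, so $h\le1$ on the positive axis. Every unit $V$ with real zeros therefore has $\Lambda_V(h)\le\deg V$.

Use the plants built from (\ref{test}), with $w$ near the maximum and $w'$ near the minimum of $\re h$. Lemma \ref{data}(b) and (\ref{testval}) give $\nu_{\rm z}\ge2M(r+1-\epsilon)-O(1)$, while $\nu\le2M+n$. So the price is at least $r+1=\lceil q/2\rceil$. For $\nu_{\rm p}$, exchange $w$ and $w'$ and use $-\Lambda_V(h)$. $\blacksquare$

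\subsection{Plants stabilized by a constant gain}

We can now show that Example \ref{ex1} is almost exactly the worst of its kind. The statement involves no factorization.

\begin{thm}\label{gain}
Let $n\ge2$ be even. Consider the strictly proper plants of order $n$ that have only real zeros and are stabilized by a constant gain.

(a) Each has a proper controller of order at most $\frac n2(L_{n-2}+3)$ for which all controller poles and closed-loop poles are real and negative.

(b) For some of them, every such controller has order at least $\frac n2(L_{n-2}-1)$.

(c) Each has a stable controller of order at most $n^2/2+n$ for which all closed-loop poles are real and negative.
\end{thm}

\pf Part (b) is (\ref{low}). Take $c=(s+1)^n$, so that $c$ and $p_-$ have only real roots. If $q\le1$, Remarks \ref{order} and \ref{small} give (a) and (c).

Otherwise $2\le q\le n-1$. The constant gain gives an admissible $U=\Delta/c$ of degree at most $n$. By Theorem \ref{worst}, $\|\Lambda_U\|\le nL_{n-2}+n$. Then (\ref{sand}) and Remark \ref{order} give (a). Theorem \ref{oneside} and Remark \ref{order} give (c). $\blacksquare$

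\section{Examples}

\begin{ex} Two positive zeros. \end{ex}
Since $L_1=1$, the form (\ref{rti}) loses at most $\mu$ in degree when $Z$ consists of two positive numbers. Example 10 of \cite{FC} has
$$P(s)=\frac{(s-2)^2}{(s+6)(s-3)(s-4)},\qquad D(s)=\frac{(s-3)(s-4)}{(s+3)(s+4)}.$$
Here $\mu=3$, and $\HH_Z$ is spanned by $1$ and $4/(t+2)-1$. Every admissible $U$ has $U'(2)/U(2)=-28/15$, so $\|\Lambda_U\|=112/15$. Hence $4\le\nu\le\nR\le6$. The design in \cite{FC} has degree 14, so for this plant most of the excess is not due to real poles. That design also keeps the $a$'s at least one and penalizes large $a$'s, which we do not. $\blacksquare$

\begin{ex} Clustered and separated zeros. \end{ex}
Suppose $Z$ is real and lies within one decade. Take $\omega$ at the geometric center of that decade. By (\ref{psi}), every factor in $\Gamma$ exceeds $2$, so the price exceeds $2^q/125$. Suppose instead that successive zeros have ratio at least $2$. Since $\psi(y)\le\sqrt{2\min(y,1/y)}$, the quantity $\ln\Gamma$ is bounded by two geometric series. The price then stays bounded however many zeros there are. $\blacksquare$

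\begin{ex} Zeros on the imaginary axis. \end{ex}
Take $p=(s^2+1)^2$, $d=(s^2+\epsilon s+1)(s+1)^3-p$ and $c=(s+1)^5$. The gain $C=1$ gives $U=(s^2+\epsilon s+1)/(s+1)^2$, so $\nu\le2$. Inequality (\ref{sand}) still applies. With $h=-Y$ from (\ref{Y}) at $\zeta=0$, it gives $\nR\ge4/\epsilon-2$. Thus (\ref{main}) cannot be extended to all plants with imaginary zeros, whatever finite factor is used. $\blacksquare$

\begin{ex} Orders given by Theorem \ref{gain}. \end{ex}
Every plant covered by the table is stabilized by a controller of order zero.
\begin{center}
\begin{tabular}{||r|c|c||}
\hline
$n$ & Real closed-loop poles, & Real closed-loop and controller\\
 & stable controller & poles, worst case\\
\hline
6 & at most 24 & 48 to 60\\
8 & at most 40 & 392 to 408\\
10 & at most 60 & 2880 to 2900\\
12 & at most 84 & 20172 to 20196\\
\hline
\end{tabular}
\end{center}

\section{Conclusions}

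For strictly proper plants without finite nonzero imaginary zeros, the order lost by using only real poles and zeros is governed by the growth of test functions away from the positive axis. The loss is only additive for two real zeros, and is a bounded factor for geometrically separated real zeros. For clustered zeros it can be exponential in their number, and no improvement in the parameter search can remove it. When the RHP zeros are real, allowing quadratic factors in either the numerator or the denominator of (\ref{rti}) makes the worst-case price linear.

Some questions remain. For real zeros, we have found the worst-case RTI price only up to a factor $1+O(1/q)$, and the one-sided prices for even $q$ only to within $1/2$. For an individual nonreal $Z$, our explicit estimate is an upper bound only. Finally, our constructions place no bounds on the sizes of the $a$'s, so the price under practical limits on these parameters is left open.

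\end{document}
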